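# THE EXACT PRICE OF NULL-SPACE ARTIFICIAL NOISE FOR QOS DISCRIMINATION WITH A KNOWN SINGLE-ANTENNA RECEIVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a multiple-antenna transmitter (Alice) that uses beamforming and Gaussian artificial noise (AN) to serve a single-antenna receiver (Bob), whose channel she knows, in the presence of unauthorized receivers (Eves). A jointly optimized design may let AN reach Bob, whereas the conventional design confines it to his null space. We determine the worst-case cost of this confinement when the beamformer is optimized in both designs. Suppose that Bob needs a signal-to-interference-plus-noise ratio (SINR) of $\gamma_b$ and every Eve is limited to $\gamma_e<\gamma_b$. Then the minimum power grows by a factor of at most $\gamma_b/(\gamma_b-\gamma_e)$ if $\gamma_e\ge1$, and at most $1+(1+\gamma_e)^2/(4(\gamma_b-\gamma_e))$ if $\gamma_e\le1$. At a fixed power, the secrecy rate of AN-aided beamforming falls by at most $2\log_2((1+\sqrt2)/2)\approx0.543$ bit. These bounds hold for any number of Eves and transmit antennas, and they are sharp already with two of each. We also find the sharp power factor for isotropic null-space AN. The proofs construct the null-space design explicitly.

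***Index Terms***— Transmit beamforming, artificial noise, null space, secrecy rate, worst-case analysis

## 1. INTRODUCTION

Artificial noise (AN) lets a multiple-antenna transmitter (Alice) degrade unauthorized receivers (Eves) while serving a legitimate receiver (Bob). In the scheme of Goel and Negi [1], the AN is spread evenly over the null space of Bob's channel. Liao, Chang, Ma and Chi [2, 3] removed this restriction. They minimized the total power over the beamformer and an arbitrary AN covariance, under a lower bound $\gamma_b$ on Bob's signal-to-interference-plus-noise ratio (SINR) and an upper bound $\gamma_e$ on each Eve's SINR. They showed that a semidefinite program solves this problem when Bob's channel is known.

The optimized design has two new freedoms: it can shape the AN inside the null space, and it can jam Bob himself. We ask how much these freedoms can be worth.

Earlier work gives partial information. For one multiple-antenna Eve, Khisti and Wornell [4] showed that isotropic AN is, at high SNR, within a power factor $N_t$ of capacity, where $N_t$ is the number of transmit antennas. Null-space AN is optimal for a particular fading model under an outage constraint [5]. In contrast, Lin *et al.* [6] showed numerically that jamming Bob can raise the ergodic secrecy rate. The work closest to our rate result is that of Li and Ma [7], who maximize the secrecy rate against several Eves with unrestricted AN and discuss the null-space constraint in their concluding section. We know of no earlier sharp bound on the loss caused by this constraint that holds for all channels at finite power.

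This paper gives such bounds for a single-antenna Bob with a known channel. Proposition 1 gives the exact worst-case power ratio, for every $\gamma_b>\gamma_e>0$, for both shaped and isotropic null-space AN. Proposition 2 gives the exact upper envelope of the unrestricted secrecy rate as a function of the null-space secrecy rate.

Both proofs mix the beamformer with the AN component that reaches Bob, by a hyperbolic rotation. Such rotations are a classical tool for handling differences of covariance matrices [8]. Here they preserve all the Eves' constraints at once, and the main task is to control the resulting power.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

We use the model of [2]. Alice has $N_t\ge2$ antennas. She sends a unit-power information symbol along $\mathbf w\in\mathbb C^{N_t}$ and adds independent AN distributed as $\mathcal{CN}(\mathbf0,\boldsymbol\Sigma)$. Bob's channel $\mathbf h\neq\mathbf0$ is scaled so that his noise variance is one. Eve $m$ has noise variance $\sigma_m^2>0$ and channel matrix $\mathbf R_m\succeq\mathbf0$, which may be an instantaneous $\mathbf g_m\mathbf g_m^H$ or a correlation matrix. Thus

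$$\mathrm{SINR}_b=\frac{|\mathbf h^H\mathbf w|^2}{\mathbf h^H\boldsymbol\Sigma\mathbf h+1},\qquad \mathrm{SINR}_{e,m}=\frac{\mathbf w^H\mathbf R_m\mathbf w}{\mathrm{Tr}(\mathbf R_m\boldsymbol\Sigma)+\sigma_m^2},\quad m=1,\dots,M.$$

We abbreviate $b=\gamma_b$ and $e=\gamma_e$, and assume $b>e>0$. The design problem of [2] is

$$P^\star_{\rm AN}=\min_{\mathbf w,\ \boldsymbol\Sigma\succeq\mathbf 0}\ \|\mathbf w\|^2+\mathrm{Tr}(\boldsymbol\Sigma)\quad\text{s.t.}\quad \mathrm{SINR}_b\ge b,\ \ \max_m\mathrm{SINR}_{e,m}\le e. \tag{1}$$

Let $P^\star_{\rm null}$ be the optimum under the added constraint $\boldsymbol\Sigma\mathbf h=\mathbf0$. Let $P^\star_{\rm iso}$ be the optimum when $\boldsymbol\Sigma$ must be a nonnegative multiple of $\boldsymbol\Pi=\mathbf I-\mathbf h\mathbf h^H/\|\mathbf h\|^2$. The beamformer is free in all three problems.

We also consider secrecy rate maximization [7] with a power budget $P$:

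$$R^\star_{\rm AN}=\max_{\mathbf w,\ \boldsymbol\Sigma\succeq\mathbf 0}\ \log_2\frac{1+\mathrm{SINR}_b}{1+\max_m\mathrm{SINR}_{e,m}}\quad\text{s.t.}\quad\|\mathbf w\|^2+\mathrm{Tr}(\boldsymbol\Sigma)\le P. \tag{2}$$

Let $R^\star_{\rm null}\ge0$ be its optimum under $\boldsymbol\Sigma\mathbf h=\mathbf0$. We seek the suprema, over all channels, of $P^\star_{\rm null}/P^\star_{\rm AN}$, $P^\star_{\rm iso}/P^\star_{\rm AN}$ and $R^\star_{\rm AN}-R^\star_{\rm null}$.

The constraint $\mathrm{SINR}_{e,m}\le e$ is equivalent to $\mathrm{Tr}(\mathbf R_m\mathbf X)\le\sigma_m^2$, where

$$\mathbf X=\mathbf w\mathbf w^H/e-\boldsymbol\Sigma.$$

Suppose that a second design satisfies

$$\tilde{\mathbf w}\tilde{\mathbf w}^H/\eta-\tilde{\boldsymbol\Sigma}\preceq\delta\,\mathbf X\quad\text{for some }\eta>0,\ \delta\in[0,1]. \tag{3}$$

Then every Eve with SINR at most $e$ under the first design has SINR at most $\eta$ under the second. Our upper bounds use nothing else about the Eves.

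## 3. NULL-SPACE CONVERSION AND ITS WORST-CASE LOSS

We first describe the rotation and a family of test channels. We then use them to find the power loss and the rate loss.

### 3.1. Removing the AN at Bob by a Hyperbolic Rotation

Take a design with $\mathrm{SINR}_b=b$, and let $t=\mathbf h^H\boldsymbol\Sigma\mathbf h$ be the AN power at Bob. Put $\mathbf u=\boldsymbol\Sigma\mathbf h/\sqrt t$, with $\mathbf u=\mathbf0$ if $t=0$. By the standard Schur complement argument,

$$\boldsymbol\Sigma=\mathbf u\mathbf u^H+\boldsymbol\Sigma_0,\qquad\boldsymbol\Sigma_0\succeq\mathbf0,\qquad\boldsymbol\Sigma_0\mathbf h=\mathbf0.$$

Let $\mathbf v=\mathbf w/\sqrt e$, with its phase chosen so that $\mathbf h^H\mathbf v=\sqrt{b(1+t)/e}$. Define

$$D=(1-e/b)\,t,\qquad\mu=1+D,\qquad\kappa=b(1+t)/e-t=b\mu/e>1.$$

There is a unique $\theta\ge0$ such that $c=\cosh\theta$ and $s=\sinh\theta$ satisfy $\mathbf h^H\mathbf v=c\sqrt\kappa$ and $\mathbf h^H\mathbf u=s\sqrt\kappa$. In particular,

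$$t=\kappa s^2,\qquad \mu s^2=\frac{eD}{b-e}. \tag{4}$$

The rotated vectors are $\mathbf p=c\mathbf v-s\mathbf u$ and $\mathbf q=c\mathbf u-s\mathbf v$. They satisfy

$$\mathbf h^H\mathbf p=\sqrt\kappa,\qquad\mathbf h^H\mathbf q=0,\qquad\mathbf X=\mathbf p\mathbf p^H-\mathbf q\mathbf q^H-\boldsymbol\Sigma_0. \tag{5}$$

Since $\mathbf v=c\mathbf p+s\mathbf q$ and $\mathbf u=s\mathbf p+c\mathbf q$, the transmit covariance is

$$\mathbf w\mathbf w^H+\boldsymbol\Sigma=[\mathbf p\ \mathbf q]\,\mathbf E\,[\mathbf p\ \mathbf q]^H+\boldsymbol\Sigma_0,\qquad 
\mathbf E=\begin{bmatrix}e&0\\0&1\end{bmatrix}+(1+e)\begin{bmatrix}s^2&cs\\cs&s^2\end{bmatrix}. \tag{6}$$

### 3.2. A Two-Eve Test Channel

Fix $b>e$ and $t\ge0$, which determine $\mu$, $\kappa$ and $\theta$. Fix also $x\ge0$ and $y>0$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $\epsilon>0$, consider

$$\mathbf h=\frac{\mathbf e_1}{\epsilon},\qquad\mathbf g_\pm=(a\pm r)\mathbf h+\mathbf e_2,\qquad\sigma_\pm^2=\epsilon^2,\qquad a=\frac{x}{\sqrt\kappa},\quad r=\frac{y}{\sqrt\kappa}. \tag{7}$$

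*An unrestricted design.* Take $\mathbf p=\epsilon\sqrt\kappa\,\mathbf e_1-x\mathbf e_2$, $\mathbf q=y\mathbf e_2$ and $\boldsymbol\Sigma_0=\mathbf0$, and invert the rotation. The resulting design has $\mathrm{SINR}_b=b$. We have $\mathbf g_\pm^H\mathbf p=\pm y$ and $\mathbf g_\pm^H\mathbf q=y$, so $\mathbf g_\pm^H\mathbf X\mathbf g_\pm=0$ and both Eves have SINR at most $e$. The power is $\mathcal E+O(\epsilon^2)$, where

$$\mathcal E=[-x\ \ y]\,\mathbf E\,[-x\ \ y]^T=e(cx-sy)^2+(cy-sx)^2. \tag{8}$$

*Null-space designs.* Take any design with $\boldsymbol\Sigma\mathbf h=\mathbf0$, with SINR $\beta$ at Bob and SINR at most $\eta$ at both Eves. Choose its phase so that $\mathbf h^H\mathbf w=\sqrt\beta$, and put $d=-\mathrm{Re}\,w_2$. Then $\mathrm{Re}(\mathbf g_\pm^H\mathbf w)=(a\pm r)\sqrt\beta-d$ and $\mathbf g_\pm^H\boldsymbol\Sigma\mathbf g_\pm=\Sigma_{22}$. Hence

$$|a\sqrt\beta-d|+r\sqrt\beta\le\sqrt{\eta\,(\Sigma_{22}+\epsilon^2)}. \tag{9}$$

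### 3.3. Worst-Case Power Loss

We treat shaped and isotropic AN together by charging $L\ge1$ per unit of null-space AN power. Put $K=(1+e)(L+e)/(b-e)$ and

$$C_L=\begin{cases}
L, & \text{(a) if }(L-1)b\ge e^2+2Le+L,\\[4pt]
L+\dfrac{(K-L+1)^2}{4K}, & \text{(b) if }e^2-L\le(L-1)b<e^2+2Le+L,\\[10pt]
\dfrac{L(1+e)\,b}{(L+e)(b-e)}, & \text{(c) if }(L-1)b<e^2-L.
\end{cases} \tag{10}$$

The condition in (a) is equivalent to $K\le L-1$. Write $C=C_L$, and note that $C>1$ in every case. In case (c), substitution gives

$$e^2(C-L)-L^2(C-1)=\frac{eL\,[e^2-L-(L-1)b]}{b-e}>0,\qquad \frac{C-1}{e}+\frac{C-L}{L}=\frac K{L+e}. \tag{11}$$

Thus $C\ge L$ always, and we may set $A=\sqrt{C-1}$ and $B=\sqrt{C-L}$. In case (b),

$$A=\frac{K+L-1}{2\sqrt K},\qquad B=\frac{K-L+1}{2\sqrt K}>0,\qquad A+B=\sqrt K. \tag{12}$$

**Step 1: a family of null-space designs.** Start from any feasible point of (1). Scale $\mathbf w$ down until $\mathrm{SINR}_b=b$, and apply Sec. 3.1. For $n\in[1,\mu]$ and $\omega\in\mathbb R$, define

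$$\tilde{\mathbf w}=\sqrt{\frac e\mu}\,\big(\mathbf p+(n-1)\omega\mathbf q\big),\qquad
\tilde{\boldsymbol\Sigma}=\frac n\mu\Big[\big(1+(n-1)\omega^2\big)\mathbf q\mathbf q^H+\boldsymbol\Sigma_0\Big]. \tag{13}$$

By (5), $\tilde{\boldsymbol\Sigma}\mathbf h=\mathbf0$ and $|\mathbf h^H\tilde{\mathbf w}|^2=b$. Moreover,

$$\frac n\mu\mathbf X-\Big(\frac{\tilde{\mathbf w}\tilde{\mathbf w}^H}{e}-\tilde{\boldsymbol\Sigma}\Big)=\frac{n-1}{\mu}(\mathbf p-\omega\mathbf q)(\mathbf p-\omega\mathbf q)^H\succeq\mathbf0.$$

So (3) holds with $\eta=e$, and (13) is feasible. We will choose $n$ and $\omega$ such that

$$\tilde{\mathbf w}\tilde{\mathbf w}^H+L\tilde{\boldsymbol\Sigma}\preceq C\,(\mathbf w\mathbf w^H+\boldsymbol\Sigma). \tag{14}$$

**Step 2: choice of $\omega$.** Let $\Delta=Ln+e(n-1)$, $f=Ln/\Delta\in(0,1]$ and $\mathbf z=[e\ \ \Delta\omega]^T$. Expanding (13) gives

$$\mu(\tilde{\mathbf w}\tilde{\mathbf w}^H+L\tilde{\boldsymbol\Sigma})=[\mathbf p\ \mathbf q]\Big(\mathrm{diag}(ef,Ln)+\frac{n-1}{\Delta}\mathbf z\mathbf z^T\Big)[\mathbf p\ \mathbf q]^H+Ln\boldsymbol\Sigma_0.$$

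Since $Ln\le C\mu$, comparison with (6) shows that (14) follows from

$$\frac{n-1}{\Delta}\mathbf z\mathbf z^T\preceq\mathbf Q\triangleq C\mu\mathbf E-\mathrm{diag}(ef,Ln). \tag{15}$$

We have $Q_{11}>e(1-f)\ge0$. Suppose that $\det\mathbf Q\ge0$. Let $\mathbf k$ be the first column of $\mathbf Q$, and take $\omega=eQ_{12}/(\Delta Q_{11})$, so that $\mathbf z=e\mathbf k/Q_{11}$. Then

$$\frac{n-1}{\Delta}\mathbf z\mathbf z^T=\frac{e(1-f)}{Q_{11}^2}\mathbf k\mathbf k^T\preceq\frac{\mathbf k\mathbf k^T}{Q_{11}}\preceq\mathbf Q.$$

It therefore suffices to find $n\in[1,\mu]$ with $\det\mathbf Q\ge0$.

**Step 3: choice of $n$.** Using $c^2-s^2=1$, then $ef+Ln=(L+e)nf$ and (4), we obtain

$$\begin{aligned}\det\mathbf Q&=e(C\mu-f)(C\mu-Ln)-C\mu(1+e)s^2(ef+Ln)\\&=enf\big[(C\mu/f-1)(C\mu/n-L)-CKD\big].\end{aligned}$$

Choose numbers $\lambda_1\ge0$ and $\lambda_2\in[0,1]$ with $L\lambda_1+e\lambda_2=L+e$, and set $n=\mu/(1+\lambda_2D)\in[1,\mu]$. The identity $L/f+e/n=L+e$ gives $\mu/f=1+\lambda_1D$. By the Cauchy–Schwarz inequality,

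$$\begin{aligned}\frac{\det\mathbf Q}{enf}&=(A^2+C\lambda_1D)(B^2+C\lambda_2D)-CKD\\&\ge CD\Big[\big(A\sqrt{\lambda_2}+B\sqrt{\lambda_1}\big)^2-K\Big].\end{aligned} \tag{16}$$

In cases (a) and (b) we have $A+B\ge\sqrt K$, so $\lambda_1=\lambda_2=1$ works. In case (c), take

$$\lambda_1=\frac{(L+e)^2B^2}{L^2K},\qquad\lambda_2=\frac{(L+e)^2A^2}{e^2K}.$$

The second relation in (11) gives $L\lambda_1+e\lambda_2=L+e$ and $A\sqrt{\lambda_2}+B\sqrt{\lambda_1}=\sqrt K$. The first gives $\lambda_2<\lambda_1$, and hence $\lambda_2<1$. This proves (14) in all cases.

Taking traces with $L=1$ yields $P^\star_{\rm null}\le C_1P^\star_{\rm AN}$. For isotropic AN, take $L=N_t-1$ and replace $\tilde{\boldsymbol\Sigma}$ by $\mathrm{Tr}(\tilde{\boldsymbol\Sigma})\boldsymbol\Pi\succeq\tilde{\boldsymbol\Sigma}$. The design stays feasible and has AN power $L\,\mathrm{Tr}(\tilde{\boldsymbol\Sigma})$. Thus $P^\star_{\rm iso}\le C_{N_t-1}P^\star_{\rm AN}$.

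**Step 4: sharpness.** On the channel (7), a restricted design has power at least $d^2+L\Sigma_{22}$, where $L=1$ for shaped AN and $L=N_t-1$ for isotropic AN. Apply (9) with $\eta=e$, substitute $d=z\sqrt{\beta/\kappa}$, and use $\beta\ge b=e\kappa/\mu$. The power is then at least $\Phi/\mu-L\epsilon^2$, where

$$\Phi=\min_{z\in\mathbb R}\ \big\{ez^2+L(|x-z|+y)^2\big\}.$$

Letting $\epsilon\to0$ shows that the worst-case ratio is at least $\Phi/(\mu\mathcal E)$. We use two facts:

$$\Phi=ex^2+Ly^2\ \text{ if }ex\le Ly,\qquad\Phi\ge\frac{eL(x+y)^2}{L+e}\ \text{ always}. \tag{17}$$

The first holds because zero is then a subgradient at $z=x$. The second follows from the Cauchy–Schwarz inequality and $z+|x-z|\ge x$.

*Case (a).* The choice $t=0$, $x=0$, $y=1$ gives the ratio $L$.

*Case (b).* Choose $t$ so that $D=AB/C$, and form $\mathbf Q$ with $n=f=1$. By (12) and the first line of (16), $\det\mathbf Q=0$. Since $Q_{11}$ and $Q_{12}$ are positive, so is $Q_{22}$. Take $x=\sqrt{Q_{22}}$ and $y=\sqrt{Q_{11}}$. Then $\mathbf Q[-x\ \ y]^T=\mathbf0$, and so $ex^2+Ly^2=C\mu\mathcal E$.

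It remains to check that $ex\le Ly$. From $C\mu=C+AB$ and (4),

$$Q_{11}=eA(A+B)+J,\qquad Q_{22}=B(A+B)+J,\qquad J=\frac{eAB(A+B)^2}{L+e}.$$

Since $C\mu=1+A(A+B)=L+B(A+B)$, it follows that

$$\begin{aligned}L^2Q_{11}-e^2Q_{22}&=e(A+B)\big[L^2A-eB+(L-e)AB(A+B)\big]\\&=e(A+B)\,C\mu\,(LA-eB).\end{aligned}$$

By (12), $LA\ge eB$ is equivalent to $(L-1)b\ge e^2-L$, which holds in this case.

*Case (c).* Take $t=e/(b-e)$, so that $\tanh\theta=e/b$ and $\mu=1+e/b$. Take $x=c+es$ and $y=s+ec$. Then $\mathcal E=e(1+e)$ and $(x+y)^2=(1+e)^2(b+e)/(b-e)$. The second bound in (17) gives $\Phi/(\mu\mathcal E)\ge C$.

We have proved the following result.

**Proposition 1** *Suppose that Bob has one antenna, Alice knows $\mathbf h$, and $\gamma_b>\gamma_e>0$. If problem (1) is feasible, then so are its null-space and isotropic versions, and*

$$P^\star_{\rm null}\le C_1P^\star_{\rm AN},\qquad P^\star_{\rm iso}\le C_{N_t-1}P^\star_{\rm AN},$$

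*with $C_L$ given by (10). In particular,*

$$C_1=\begin{cases}\dfrac{\gamma_b}{\gamma_b-\gamma_e},&\gamma_e\ge1,\\[10pt]1+\dfrac{(1+\gamma_e)^2}{4(\gamma_b-\gamma_e)},&\gamma_e\le1.\end{cases}$$

*For every $N_t\ge2$ and every $\gamma_b>\gamma_e>0$, neither constant can be reduced, even for two single-antenna Eves with known channels.*

### 3.4. Worst-Case Secrecy Rate Loss

In problem (2) the power is fixed, but the converted design may use a different pair of SINRs. Define $\xi\ge0$ by $2^{R^\star_{\rm null}}=\cosh^2\xi$, and let

$$G(\xi,\theta)=1+\frac{\sinh^2(\xi+\theta)}{1+\cosh^2(\xi+\theta)\sinh^2\theta},\qquad G(\xi)=\max_{\theta\ge0}G(\xi,\theta). \tag{18}$$

The function $G(\xi,\theta)$ increases strictly with $\xi$ and is at most $1+1/\sinh^2\theta$. Hence the maximum is attained, and $G(\xi)$ is continuous and strictly increasing. We show that $2^{R^\star_{\rm AN}}\le G(\xi)$ and that this bound is sharp for each $\xi$.

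**Step 1: the rate in rotated coordinates.** We may assume $R^\star_{\rm AN}>0$. Take an optimal design, let $b$ be its SINR at Bob, and take any $e$ with $\max_m\mathrm{SINR}_{e,m}<e<b$. Apply Sec. 3.1, and define $\psi>0$ by $\sinh^2\psi=e(\kappa-1)/(1+e)$. Put

$$V=\frac{\sinh\psi}{e},\qquad U=\cosh\psi,\qquad x=cV+sU,\qquad y=sV+cU. \tag{19}$$

With $\zeta=\psi-\theta$, the addition formulas give

$$x\sinh\zeta+y\cosh\zeta=eV^2+U^2=\kappa. \tag{20}$$

Since $b-e=e(\kappa-1)/(1+t)$ and $\kappa\ge\cosh^2\psi$,

$$\frac{1+b}{1+e}=1+\frac{\sinh^2\psi}{1+\kappa s^2}\le1+\frac{\sinh^2\psi}{1+s^2\cosh^2\psi}. \tag{21}$$

The right side increases with $\psi$. If $\zeta\le\xi$, it is therefore at most $G(\xi,\theta)$. Letting $e$ decrease to $\max_m\mathrm{SINR}_{e,m}$ then gives the desired bound.

**Step 2: proof that $\zeta\le\xi$.** This is clear if $\zeta\le0$. Otherwise, use the null-space design

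$$\tilde{\mathbf w}=\sqrt{\frac{\sinh\zeta}{x}}\ \mathbf p,\qquad\tilde{\boldsymbol\Sigma}=\delta\,(\mathbf q\mathbf q^H+\boldsymbol\Sigma_0),\qquad\delta=\frac{\cosh\zeta}{y}. \tag{22}$$

Here $\delta\le1$, because $y\ge\cosh\psi\ge\cosh\zeta$. We have

$$\frac{\mathbf p\mathbf p^H}{x}\preceq\frac cV\mathbf v\mathbf v^H+\frac sU\mathbf u\mathbf u^H,\qquad
\frac{\mathbf q\mathbf q^H}{y}\preceq\frac sV\mathbf v\mathbf v^H+\frac cU\mathbf u\mathbf u^H,$$

since each difference is a nonnegative multiple of $(U\mathbf v+V\mathbf u)(U\mathbf v+V\mathbf u)^H$. Adding these with weights $\sinh\zeta$ and $\cosh\zeta$ gives

$$\tilde{\mathbf w}\tilde{\mathbf w}^H+\tilde{\boldsymbol\Sigma}\preceq\frac{\sinh\psi}{V}\mathbf v\mathbf v^H+\frac{\cosh\psi}{U}\mathbf u\mathbf u^H+\boldsymbol\Sigma_0=\mathbf w\mathbf w^H+\boldsymbol\Sigma. \tag{23}$$

So (22) meets the power budget. Bob's SINR is $\beta=\kappa\sinh\zeta/x$, and (3) holds with equality for $\eta=y\sinh\zeta/(x\cosh\zeta)$. Multiplying (20) by $\sinh\zeta/x$ gives

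$$\beta=\sinh^2\zeta+\eta\cosh^2\zeta,\qquad\text{that is,}\qquad\frac{1+\beta}{1+\eta}=\cosh^2\zeta.$$

Thus $\cosh^2\zeta\le2^{R^\star_{\rm null}}$, which means $\zeta\le\xi$.

**Step 3: sharpness.** Now fix any $\xi\ge0$. Let $\theta$ attain the maximum in (18), and put $\psi=\xi+\theta$. This is positive because $G(\xi)>1$. For $e>0$, define $V,U,x,y$ by (19), and set

$$\kappa=eV^2+U^2,\qquad t=\kappa s^2,\qquad b=\frac{e\kappa c^2}{1+t}>e.$$

Use these parameters in the channel (7), and let $P$ be the power of the unrestricted design of Sec. 3.2. By (8), $P=\kappa+O(\epsilon^2)$. By the equality in (21),

$$2^{R^\star_{\rm AN}}\ge1+\frac{\sinh^2\psi}{1+\kappa s^2},$$

and the right side tends to $G(\xi)$ as $e\to\infty$.

Consider a null-space design of power at most $P$ and rate $\log_2\cosh^2\chi$, with $\chi>0$. Its SINR $\beta$ at Bob and its largest SINR $\eta$ at the Eves satisfy $\beta=\sinh^2\chi+\eta\cosh^2\chi$. By (9) and the Cauchy–Schwarz inequality,

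$$\begin{aligned}\sqrt\beta\,(a\sinh\chi+r\cosh\chi)&\le|d|\sinh\chi+\big(|a\sqrt\beta-d|+r\sqrt\beta\big)\cosh\chi\\&\le|d|\sinh\chi+\sqrt{\Sigma_{22}+\epsilon^2}\,\sqrt\eta\cosh\chi\\&\le\sqrt\beta\,\sqrt{P+\epsilon^2}.\end{aligned}$$

Hence $x\sinh\chi+y\cosh\chi\le\kappa+O(\epsilon^2)$. The left side increases strictly with $\chi$, and by (20) it equals $\kappa$ at $\chi=\xi$. Therefore $\limsup_{\epsilon\to0}2^{R^\star_{\rm null}}\le\cosh^2\xi$.

Let $e\to\infty$, taking $\epsilon$ small enough for each $e$. Along this sequence, $\limsup2^{R^\star_{\rm null}}\le\cosh^2\xi$ and $\liminf2^{R^\star_{\rm AN}}\ge G(\xi)$. Since $G$ is continuous and strictly increasing, the upper bound of Steps 1 and 2 forces both quantities to converge to these values.

**Step 4: the largest gap.** Put $\tau=\tanh\theta$, and write $\tanh\xi=\sin\phi$ with $\phi\in[0,\pi/2)$. Rearranging (18) gives

$$\frac{\cosh^2\xi}{G(\xi,\theta)}=\alpha_1^2+\alpha_2^2\triangleq\rho^2,\qquad\alpha_1=\frac{\tau}{\cos\phi},\qquad\alpha_2=\frac{1-\tau^2}{1+\tau\sin\phi}\in(0,1].$$

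With $k=(\rho+\alpha_1+\alpha_2)/2$, we have

$$1-\alpha_2=\alpha_1^2\cos^2\phi+\alpha_1\alpha_2\sin\phi\cos\phi\le\frac{\alpha_1^2+\alpha_1\rho}{2}=k(k-\alpha_2).$$

This reads $(k-1)(k+1-\alpha_2)\ge0$, so $k\ge1$. Hence $2\le\rho+\alpha_1+\alpha_2\le(1+\sqrt2)\rho$, and

$$G(\xi)\le\Big(\frac{1+\sqrt2}{2}\Big)^2\cosh^2\xi.$$

Equality holds at $\phi=\pi/8$ and $\tau=(2-\sqrt2)\cos(\pi/8)$, where $\alpha_1=\alpha_2=2-\sqrt2$.

Finally, for $\psi=\xi+\theta$, the Cauchy–Schwarz inequality gives

$$\sinh\psi\le c\sinh\psi=\sinh\xi+s\cosh\psi\le\cosh\xi\,\sqrt{1+s^2\cosh^2\psi}.$$

Thus $G(\xi)\le1+\cosh^2\xi$. We collect these results as follows.

**Proposition 2** *Suppose that Bob has one antenna and Alice knows $\mathbf h$. For any instance of problem (2), write $2^{R^\star_{\rm null}}=\cosh^2\xi$ with $\xi\ge0$. Then $2^{R^\star_{\rm AN}}\le G(\xi)$. Conversely, for each $\xi\ge0$ and $N_t\ge2$, the pair $(\cosh^2\xi,G(\xi))$ is a limit of pairs $(2^{R^\star_{\rm null}},2^{R^\star_{\rm AN}})$ from instances with two single-antenna Eves with known channels. In particular,*

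$$\sup\,\big(R^\star_{\rm AN}-R^\star_{\rm null}\big)=2\log_2\frac{1+\sqrt2}{2}\approx0.543\text{ bit},$$

*where the supremum is over all instances. Every instance also satisfies $2^{R^\star_{\rm AN}}\le2^{R^\star_{\rm null}}+1$.*

## 4. NUMERICAL RESULTS AND DISCUSSIONS

Table 1 evaluates (10) for $N_t=4$. Its first two rows use the SINR targets of the experiments in [2].

| $\gamma_b$ (dB) | $\gamma_e$ (dB) | Shaped null-space AN (dB) | Isotropic AN (dB) |
|:-:|:-:|:-:|:-:|
| 10 | 3 | 0.97 | 4.77 |
| 20 | 0 | 0.044 | 4.77 |
| 10 | −10 | 0.13 | 4.77 |
| 3 | 0 | 3.02 | 6.16 |
| 10 | 7 | 3.02 | 6.54 |

**Table 1.** Exact worst-case excess power relative to problem (1).

In the first setting, [2] reports an average saving of up to 15 dB over transmission without AN. Proposition 1 holds for each channel realization, so less than 1 dB of this saving can require jamming Bob. In the linear array example of [2], which corresponds to the second row, the figure is at most 0.044 dB out of 9.1 dB. On the other hand, $C_1\to\infty$ as $\gamma_b$ decreases to $\gamma_e$. Jamming Bob can therefore save an arbitrarily large factor when the required discrimination is small.

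The secrecy rate behaves similarly. The worst gap is approached at $R^\star_{\rm null}\approx0.228$ and $R^\star_{\rm AN}\approx0.772$ bit. If $R^\star_{\rm AN}\ge5$ bits, the gap is below 0.046 bit. If null-space AN gives no positive rate, then $R^\star_{\rm AN}\le\log_2(4/3)$, because $G(0)=4/3$.

The conversions (13) and (22) are computed from $\mathbf h$, the original design and the SINR levels alone. By (3), they protect every Eve that the original design protected. The upper bounds therefore also hold when the Eves' SINR limit is imposed over an uncertainty set, or with a prescribed outage probability. They cover multiple-antenna and colluding Eves as well, since each linear receive combiner defines a single-antenna Eve. By (23), the upper bounds of Proposition 2 also hold under the per-antenna and interference temperature constraints of [7].

The assumption on Bob's channel cannot simply be dropped. In the correlation model of [2], let Bob's matrix be $\mathbf I_2$, let one Eve have matrix $\mathrm{diag}(1,\ell)$ with $\ell\ge1$, and let both noise variances be one. The only AN invisible to Bob is $\boldsymbol\Sigma=\mathbf0$, and then Eve's SINR is at least Bob's. Yet $\mathbf w=\sqrt{2b}\,\mathbf e_1$ and $\boldsymbol\Sigma=\mathbf e_2\mathbf e_2^H$ meet both targets for large $\ell$. Finally, Proposition 2 concerns the achievable rate (2). It does not address the secrecy capacity or the ergodic rate of [6].
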